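\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\cn}{\mathcal N}
\newcommand{\hv}{\widehat\vartheta_{N,T}}

\title{A short pathwise proof of consistency and asymptotic normality\\ for an SPDE related to an ecological niche}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Baltazar-Larios, Delgado-Vences and Peralta studied the maximum likelihood estimators of the local and nonlocal dispersal coefficients of a linear stochastic partial differential equation (SPDE), when the number $N$ of observed modes and the time horizon $T$ both grow. We prove strong consistency and asymptotic normality using only It\^o's formula and the exponential martingale. No moment of the modes is computed, and neither a law of large numbers nor Malliavin calculus is needed. The results hold for every square integrable initial condition, and consistency is almost sure, uniformly in $T\ge1$. We also correct the original limit theorem. The rate for the nonlocal coefficient is $\sqrt{NT}$, and the stated rate for the local coefficient is valid exactly when the initial condition satisfies a growth bound.
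\end{abstract}

\noindent\emph{Keywords:} SPDEs; maximum likelihood; exponential martingale; ecological niche.

\noindent\emph{AMS Subject Classification:} 60H15, 62F12, 62M05.

\section{Introduction}

A population may spread through its habitat both by short random steps and by occasional long flights. Dipierro and Valdinoci (Ref.~\cite{DV}) describe this behavior with the sum of a classical and a fractional Laplacian. Baltazar-Larios, Delgado-Vences and Peralta (Ref.~\cite{BDP}) add environmental noise and estimate the weights $\theta$ and $\beta$ of the two operators from $N$ Fourier modes observed on $[0,T]$.

Their two main statements concern the limit in which both $N$ and $T$ tend to infinity. Theorem 5.1 of Ref.~\cite{BDP} says that the maximum likelihood estimators (MLEs) are strongly consistent. Theorem 6.1 says that both errors, multiplied by $\sqrt T N^{1/d+1/2}$, are asymptotically normal, where $d$ is the space dimension.

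Our aim is a short and complete proof. The idea is that It\^o's formula for the square of a mode is a differential equation for the information carried by that mode. The exponential martingale inequality bounds the noise in this equation by a small multiple of the information itself, plus a vanishing error, for all modes and all times at once. This determines the information path by path. Consistency then follows from the same inequality, and normality from the exponential martingale with an imaginary parameter.

We obtain Theorem 5.1 of Ref.~\cite{BDP} in full, with a rate. Theorem 6.1 cannot be proved exactly as printed, because part of it is false.
\begin{itemize}
\item Its assertion about $\beta$ fails for every choice of the data. The correct normalization is $\sqrt{NT}$.
\item Its assertion about $\theta$ holds if and only if the initial condition satisfies \eqref{growth} below. This includes $U_0=0$, the case on which the computations of Ref.~\cite{BDP} are based.
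\end{itemize}
We prove a joint central limit theorem for every initial condition and deduce both facts from it.

The plan is the following. Section~\ref{sec:bib} discusses earlier proofs and the origin of our tools, and Section~\ref{sec:model} sets up the model. Section~\ref{sec:stat} introduces the MLEs and contains the key estimate. Consistency is proved in Section~\ref{sec:con} and asymptotic normality in Section~\ref{sec:clt}. Section~\ref{sec:sharp}, which the proofs do not use, justifies the two corrections. Section~\ref{sec:end} concludes.

\section{Bibliographical comments}\label{sec:bib}

For fixed $T$, the spectral method is developed in Refs.~\cite{HR} and \cite{Lot09}. Several parameters are treated in Refs.~\cite{Hue} and \cite{Lot03}, and it is well understood in that literature that operators of different orders lead to different rates. The usual proof, summarized in Theorem 2.3 of Ref.~\cite{Cia}, computes the mean and variance of $\int_0^Tu_k^2\,dt$ for each mode $u_k$. It then applies the strong law of large numbers to the numerator and the denominator of the error, and ends with a martingale central limit theorem.

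The closest work on the joint limit is Ref.~\cite{CDK}, which has one parameter and takes $U_0=0$ in its proofs. It uses second and fourth moments and the strong law, followed either by the Burkholder--Davis--Gundy inequality and Lindeberg's condition, or by the Malliavin--Stein method. Ref.~\cite{DA} obtains Wasserstein bounds for the same model from chaos expansions and cumulants. Ref.~\cite{BDP} adapts Ref.~\cite{CDK} to two parameters; its consistency argument concludes with convergence in probability, and its normality argument is a sketch.

The proof below removes the moment computations and the laws of large numbers from all these routes. It also settles a point that a strong law applied for each $T$ leaves open, namely that the exceptional set and the speed of convergence can be chosen independently of $T$.

The tools themselves are classical. Lemma~\ref{lem:exp} is the exponential martingale inequality with a union bound, a device found in Ref.~\cite{McK}; see Ref.~\cite{HRMS} for its history. It\^o's formula for $u_k^2$ is common in this subject and is used, for example, in Ref.~\cite{DA} together with the ergodic theorem. Bounding a regression error by a logarithm over the square root of the smallest information eigenvalue is in the spirit of Ref.~\cite{LW}. The stopping argument in Section~\ref{sec:clt} is a standard proof of the central limit theorem for stochastic integrals (compare Ref.~\cite{Kut}), which we write out. The step we have not seen elsewhere is Lemma~\ref{lem:mode}.

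\section{Stochastic model}\label{sec:model}

Let $\mathcal O\subset\R^d$, $d\ge1$, be a smooth bounded domain. Let $h_0,h_1,\dots$ be an orthonormal basis of $L^2(\mathcal O)$ made of Neumann eigenfunctions of $-\Delta$, with eigenvalues $0=\lambda_0<\lambda_1\le\lambda_2\le\cdots$. As in Ref.~\cite{BDP}, we use Weyl's law
\begin{equation}\label{weyl}
\lambda_kk^{-2/d}\longrightarrow\varpi\in(0,\infty).
\end{equation}
The model is
\[
du-\theta\Delta u\,dt+\beta(-\Delta)^{1/2}u\,dt=\sigma\sum_{k\ge1}\lambda_k^{-\gamma}h_k\,dw_k(t),\qquad u(0)=U_0\in L^2(\mathcal O),
\]
with Neumann boundary conditions and the spectral fractional Laplacian. The $w_k$ are independent standard Brownian motions on a filtered probability space satisfying the usual conditions. The constants $\sigma>0$ and $\gamma\ge0$ are known, $U_0$ is deterministic, and the true parameter values are $\theta_0,\beta_0>0$.

The constant mode has no drift and does not enter the estimators, so we leave it out. Counting it would only shift $N$ by one. For $k\ge1$ let $u_k(t)=(u(t),h_k)$ and put
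\[
\mu_k=\lambda_k^{1/2},\qquad x_k=\sigma^{-1}\lambda_k^{\gamma}u_k,\qquad \xi_k=x_k(0).
\]
The rescaled modes are the Ornstein--Uhlenbeck processes
\begin{equation}\label{OU}
dx_k=-(\theta_0\mu_k+\beta_0)\mu_kx_k\,dt+dw_k .
\end{equation}
Only \eqref{weyl} and \eqref{OU} are used from now on.

\section{Statistical inference}\label{sec:stat}

\textsc{Notation.} Write $\vartheta_0=(\theta_0,\beta_0)^\top$ and $v_k=(\mu_k,1)^\top$, and set
\begin{align*}
M_k(t)&=\mu_k\int_0^tx_k\,dw_k, & S_{N,t}&=\sum_{k=1}^NM_k(t)\,v_k,\\
Q_k(t)&=\mu_k^2\int_0^tx_k^2\,ds, & V_{N,t}&=\sum_{k=1}^NQ_k(t)\,v_kv_k^\top .
\end{align*}
Then $\langle M_k\rangle=Q_k$. Since the $w_k$ are independent, for each $z\in\R^2$ the continuous local martingale $z\cdot S_{N,t}$ has quadratic variation $z^\top V_{N,t}z$. For symmetric matrices, $A\preceq B$ means that $B-A$ is positive semidefinite. Convergence in law is denoted by $\Rightarrow$.

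\subsection{The MLEs}

The likelihood equations (4.1)--(4.2) of Ref.~\cite{BDP}, which define $\hv=(\widehat\theta_{N,T},\widehat\beta_{N,T})^\top$, read
\[
V_{N,T}\,\hv=-\sum_{k=1}^N\mu_kv_k\int_0^Tx_k\,dx_k .
\]
By \eqref{OU}, $\mu_k\int_0^Tx_k\,dx_k=M_k(T)-(v_k\cdot\vartheta_0)Q_k(T)$. Hence, almost surely for all $N$ and $T$ such that $V_{N,T}$ is invertible,
\begin{equation}\label{error}
\hv-\vartheta_0=-V_{N,T}^{-1}S_{N,T}.
\end{equation}
The value given to $\hv$ when $V_{N,T}$ is singular is irrelevant. By Proposition~\ref{prop:info}, almost surely this does not occur for large $N$ and $T\ge1$.

\subsection{Fisher's information}

We compare the observed information $V_{N,T}$ with the deterministic matrix
\[
F_{N,T}=\frac1{2\theta_0}\sum_{k=1}^N(T+\xi_k^2)\,v_kv_k^\top .
\]
Let $D_N=\operatorname{diag}(\mu_N,1)$ and $\Xi_N=\sum_{k\le N}\xi_k^2$. By \eqref{weyl}, $N^{-1}\sum_{k\le N}(\mu_k/\mu_N)^p\to d/(d+p)$ for $p\ge0$. Therefore
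\[
G_N:=\frac1N\sum_{k=1}^ND_N^{-1}v_kv_k^\top D_N^{-1}\longrightarrow
G:=\begin{pmatrix}\frac d{d+2}&\frac d{d+1}\\[3pt] \frac d{d+1}&1\end{pmatrix},
\qquad \det G=\frac d{(d+1)^2(d+2)}>0 .
\]
Since $|D_N^{-1}v_k|^2\le2$ for $k\le N$, we have
\begin{equation}\label{Gamma}
G_N\preceq\Gamma_{N,T}:=\frac{2\theta_0}{NT}D_N^{-1}F_{N,T}D_N^{-1}\preceq G_N+\frac{2\,\Xi_N}{NT}\,I .
\end{equation}
As $\mu_N\ge1$ for large $N$, there are constants $c>0$ and $N_0$ such that
\begin{equation}\label{lower}
F_{N,T}\succeq cNT\,I\qquad\text{for all }N\ge N_0,\ T\ge1 .
\end{equation}

The next lemma is the only probabilistic inequality in the paper.

\begin{lem}\label{lem:exp}
Let $(X_\alpha)$ be a countable family of continuous local martingales starting at $0$, and let $(b_\alpha)$ be real numbers with $\sum_\alpha e^{-b_\alpha}<\infty$. Almost surely there is a finite $K\ge0$ such that
\[
|X_\alpha(t)|\le\tfrac12\langle X_\alpha\rangle_t+b_\alpha+K\qquad\text{for all $\alpha$ and all }t\ge0 .
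\]
\end{lem}

\begin{proof}
Each process $\exp(\pm X_\alpha-\frac12\langle X_\alpha\rangle)$ is a positive local martingale starting at $1$. The probability that it ever exceeds $e^{b_\alpha+r}$ is thus at most $e^{-b_\alpha-r}$ (see the Appendix). So the bound with $K=r$ fails with probability at most $2e^{-r}\sum_\alpha e^{-b_\alpha}$. Let $r\to\infty$.
\end{proof}

\begin{lem}\label{lem:mode}
Almost surely, the numbers
\[
\varepsilon_k:=\sup_{T\ge1}\left|\frac{2\theta_0Q_k(T)}{T+\xi_k^2}-1\right|
\]
are all finite and tend to $0$ as $k\to\infty$.
\end{lem}

\begin{proof}
It\^o's formula and \eqref{OU} give
\[
x_k^2(t)+2\theta_0Q_k(t)=t+\xi_k^2+\frac2{\mu_k}\big(M_k(t)-\beta_0Q_k(t)\big).
\]
Apply Lemma~\ref{lem:exp} with $X_k=2\beta_0M_k$ and $b_k=2\log k$. It yields
\[
\frac2{\mu_k}|M_k(t)|\le\frac{2\beta_0}{\mu_k}Q_k(t)+r_k,\qquad r_k:=\frac{2\log k+K}{\beta_0\mu_k},
\]
and $r_k\to0$ by \eqref{weyl}. Thus, almost surely for all $k$ and $t$,
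\begin{equation}\label{sandwich}
t+\xi_k^2-r_k-\frac{4\beta_0}{\mu_k}Q_k(t)\ \le\ x_k^2(t)+2\theta_0Q_k(t)\ \le\ t+\xi_k^2+r_k .
\end{equation}
The right inequality gives $0\le2\theta_0Q_k(T)\le T+\xi_k^2+r_k$, so each $\varepsilon_k$ is finite.

Now let $\mu_k\ge1$ and $T\ge1$, and average the left inequality over $t\in[T-\mu_k^{-1},T]$. On this interval $Q_k(t)\le Q_k(T)$, and the average of $x_k^2$ is at most $\mu_k\int_0^Tx_k^2\,dt=Q_k(T)/\mu_k$. Hence
\[
\Big(2\theta_0+\frac{4\beta_0+1}{\mu_k}\Big)Q_k(T)\ge T+\xi_k^2-r_k-\mu_k^{-1}.
\]
Dividing both bounds by $T+\xi_k^2\ge1$, we get
\[
\frac{1-r_k-\mu_k^{-1}}{1+(4\beta_0+1)/(2\theta_0\mu_k)}\le\frac{2\theta_0Q_k(T)}{T+\xi_k^2}\le1+r_k .
\]
The outer terms do not depend on $T$ and tend to $1$.
\end{proof}

\begin{prop}\label{prop:info}
Almost surely, $B_{N,T}:=F_{N,T}^{-1/2}V_{N,T}F_{N,T}^{-1/2}\to I$ as $N\to\infty$, uniformly in $T\ge1$.
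\end{prop}

\begin{proof}
Fix $m$ and put $C_m=(2\theta_0)^{-1}\sum_{k\le m}\varepsilon_k(1+\xi_k^2)|v_k|^2$. Let $N\ge\max(m,N_0)$, $T\ge1$ and $z\in\R^2$. Splitting the sum at $m$ and using \eqref{lower},
\[
|z^\top(V_{N,T}-F_{N,T})z|\le\frac1{2\theta_0}\sum_{k=1}^N\varepsilon_k(T+\xi_k^2)(z\cdot v_k)^2
\le\Big(\frac{C_m}{cN}+\sup_{k>m}\varepsilon_k\Big)z^\top F_{N,T}z .
\]
The last bracket therefore bounds $\|B_{N,T}-I\|$. Let $N\to\infty$ and then $m\to\infty$.
\end{proof}

\section{Consistency of the estimators}\label{sec:con}

\begin{theorem}\label{th:con}
Let $U_0\in L^2(\mathcal O)$. Almost surely there are finite $C$ and $N_1$ such that
\[
|\hv-\vartheta_0|\le C\,\frac{\log(N+T)}{\sqrt{NT}}\qquad\text{for all $N\ge N_1$ and all real }T\ge1 .
\]
In particular, with probability one, $(\widehat\theta_{N,T},\widehat\beta_{N,T})\to(\theta_0,\beta_0)$ as $(N,T)\to\infty$.
\end{theorem}

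\begin{proof}
For all integers $N\ge N_0$ and $j\ge1$, consider the two coordinates of the process $t\mapsto F_{N,j}^{-1/2}S_{N,t}$. Apply Lemma~\ref{lem:exp} to this countable family with $b=3\log(N+j)$.

By Proposition~\ref{prop:info}, almost surely there is $N_1\ge N_0$ such that $\frac12F_{N,T}\preceq V_{N,T}\preceq2F_{N,T}$ for all $N\ge N_1$ and $T\ge1$. For such $N$ and $T$, take $j=\lceil T\rceil$ and set
\[
Y=F_{N,j}^{-1/2}S_{N,T},\qquad A=F_{N,j}^{-1/2}V_{N,T}F_{N,j}^{-1/2}.
\]
Since $F_{N,T}\preceq F_{N,j}\preceq2F_{N,T}$, we have $\frac14I\preceq A\preceq2I$. The diagonal entries of $A$ are the quadratic variations at time $T$ of the two coordinates. So Lemma~\ref{lem:exp} gives $|Y_i|\le1+3\log(N+j)+K$ for $i=1,2$. By \eqref{error} and \eqref{lower},
\[
|\hv-\vartheta_0|=\big|F_{N,j}^{-1/2}A^{-1}Y\big|\le\frac{4\sqrt2\,\big(1+3\log(N+j)+K\big)}{\sqrt{cNT}} .
\]
This is the stated bound. It tends to $0$ because $N+T\le2NT$.
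\end{proof}

\section{Asymptotic normality through the exponential martingale}\label{sec:clt}

\begin{theorem}\label{th:clt}
Let $U_0\in L^2(\mathcal O)$, and let $(N,T)$ run through any sequence with $N\to\infty$ and $T\ge1$.
\begin{itemize}
\item[(i)] $F_{N,T}^{1/2}(\hv-\vartheta_0)\Rightarrow\cn(0,I)$.
\item[(ii)] If $\Xi_N/(NT)\to0$, then
\[
\begin{pmatrix}\sqrt TN^{1/d+1/2}\,(\widehat\theta_{N,T}-\theta_0)\\[3pt] \sqrt{TN}\,(\widehat\beta_{N,T}-\beta_0)\end{pmatrix}
\Rightarrow\cn\left(0,\ 2\theta_0\begin{pmatrix}\frac{(d+1)^2(d+2)}{d\,\varpi}&-\frac{(d+1)(d+2)}{\sqrt\varpi}\\[5pt]-\frac{(d+1)(d+2)}{\sqrt\varpi}&(d+1)^2\end{pmatrix}\right).
\]
\end{itemize}
In particular, the limit in (ii) holds as $(N,T)\to\infty$, with no relation between $N$ and $T$, whenever
\begin{equation}\label{growth}
\sum_{k=1}^N\lambda_k^{2\gamma}(U_0,h_k)^2=O(N).
\end{equation}
\end{theorem}

\begin{proof}
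(i) Fix $z\in\R^2$ and let $X(t)=z\cdot F_{N,T}^{-1/2}S_{N,t}$. By Proposition~\ref{prop:info}, $\langle X\rangle_T=z^\top B_{N,T}z\to|z|^2$ almost surely. Put
\[
\tau=T\wedge\inf\{t:\langle X\rangle_t\ge|z|^2+1\}.
\]
Almost surely, $\tau=T$ from some point of the sequence on. The local martingale $\exp(iX+\frac12\langle X\rangle)$ stopped at $\tau$ is bounded by $e^{(|z|^2+1)/2}$, so its mean is $1$. Therefore
\[
e^{|z|^2/2}\,\E\, e^{iX(T)}-1=\E\Big[e^{iX(T)+|z|^2/2}-e^{iX(\tau)+\langle X\rangle_\tau/2}\Big]\longrightarrow0
\]
by bounded convergence. Thus $F_{N,T}^{-1/2}S_{N,T}\Rightarrow\cn(0,I)$. By \eqref{error},
\[
F_{N,T}^{1/2}(\hv-\vartheta_0)=-B_{N,T}^{-1}F_{N,T}^{-1/2}S_{N,T},
\]
and (i) follows from Proposition~\ref{prop:info} and Slutsky's theorem.

(ii) The characteristic functions in (i) converge locally uniformly. Hence, for deterministic matrices $L=L_{N,T}$ with two columns,
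\begin{equation}\label{linear}
LL^\top\to\Sigma\qquad\text{implies}\qquad LF_{N,T}^{1/2}(\hv-\vartheta_0)\Rightarrow\cn(0,\Sigma).
\end{equation}
Take $L=\sqrt{NT}\,D_NF_{N,T}^{-1/2}$. By \eqref{Gamma}, $LL^\top=2\theta_0\Gamma_{N,T}^{-1}\to2\theta_0G^{-1}$, so
\[
\sqrt{NT}\,D_N(\hv-\vartheta_0)\Rightarrow\cn(0,2\theta_0G^{-1}).
\]
Inverting $G$ and using $\mu_NN^{-1/d}\to\sqrt\varpi$ gives (ii). Finally, \eqref{growth} says that $\Xi_N=O(N)$, which makes $\Xi_N/(NT)\to0$ whenever $T\to\infty$.
\end{proof}

\begin{remark}
Since $\lambda_N^{d/2}=O(N)$, condition \eqref{growth} holds if $\sum_{k\ge1}\lambda_k^{2\gamma-d/2}(U_0,h_k)^2<\infty$. It therefore holds for $U_0=0$ and every $\gamma$, and for every $U_0\in L^2(\mathcal O)$ when $\gamma\le d/4$. When $\gamma>d/4$ it can fail: the choice $\xi_k^2=k^\rho$ with $0<\rho<4\gamma/d-1$ defines an element $U_0$ of $L^2(\mathcal O)$ that violates it.
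\end{remark}

\section{Sharpness of the normalizations}\label{sec:sharp}

We now check that Theorem~\ref{th:clt} contains each assertion of Theorem 6.1 of Ref.~\cite{BDP} in every case where that assertion is true.

\begin{prop}\label{prop:sharp}
Let $U_0\in L^2(\mathcal O)$. As $(N,T)\to\infty$:
\begin{itemize}
\item[(a)] $\sqrt TN^{1/d+1/2}(\widehat\beta_{N,T}-\beta_0)$ has no limit in law;
\item[(b)] $\sqrt TN^{1/d+1/2}(\widehat\theta_{N,T}-\theta_0)$ has a limit in law if and only if \eqref{growth} holds.
\end{itemize}
\end{prop}

\begin{proof}
Theorem~\ref{th:clt}(ii) always applies along $T=N+\Xi_N$. Along this sequence, the variable in (a) is $N^{1/d}$ times a variable with a nondegenerate Gaussian limit, so it is not tight. This proves (a). Along the same sequence,
\[
W_{N,T}:=\sqrt{NT}\,\mu_N(\widehat\theta_{N,T}-\theta_0)\Rightarrow\cn(0,2\theta_0/\det G).
\]

Sufficiency in (b) is part of Theorem~\ref{th:clt}. For necessity, suppose that \eqref{growth} fails. We exhibit a sequence along which $W_{N,T}$ has a different limit. Set
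\[
H_{N,T}:=\frac1{(\Gamma_{N,T}^{-1})_{11}}=\min_{b\in\R}\ \frac1N\sum_{k=1}^N\Big(1+\frac{\xi_k^2}T\Big)\Big(\frac{\mu_k}{\mu_N}-b\Big)^2 .
\]
By \eqref{linear}, applied to the first row of $\sqrt{NT}D_NF_{N,T}^{-1/2}$, we have $W_{N,T}\Rightarrow\cn(0,s^2)$ along any sequence on which $2\theta_0/H_{N,T}\to s^2<\infty$.

Choose integers $n\to\infty$ with $\Xi_n/n\to\infty$, and take $N=3n$ and $T=\Xi_n/n$. Write $m_N=(G_N)_{12}$ and $p_N=\mu_n/\mu_N$. Discard the terms $\xi_k^2$ with $k>n$, and note that $\mu_k/\mu_N\le p_N$ for $k\le n$ and that $\Xi_n/(NT)=1/3$. This gives
\[
H_{N,T}\ge\det G_N+\min_{b\in\R}\Big\{(b-m_N)^2+\tfrac13(b-p_N)_+^2\Big\}=\det G_N+\tfrac14(m_N-p_N)_+^2 .
\]
Here $m_N\to d/(d+1)$ and $p_N\to3^{-1/d}$. The second limit is smaller than the first, because $(1+1/d)^d<3$. Hence $\liminf H_{N,T}>\det G$. Along a subsequence, $W_{N,T}$ therefore converges to a centered Gaussian law with variance strictly less than $2\theta_0/\det G$. Since $\mu_NN^{-1/d}\to\sqrt\varpi$, the variable in (b) has no limit.
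\end{proof}

\section{Concluding remarks}\label{sec:end}

The whole analysis rests on \eqref{sandwich}, which says that a high mode carries information $(T+\xi_k^2)/(2\theta_0)$ about the combination $\theta\mu_k+\beta$, up to a factor close to one. Estimating $(\theta,\beta)$ is then like fitting a straight line at the design points $\mu_1,\dots,\mu_N$. The intercept $\beta$ is recovered at the rate $\sqrt{NT}$, and the slope $\theta$ gains a factor $\mu_N$, of order $N^{1/d}$. This explains why the two estimators cannot share one normalization.

\appendix
\section{Standard results used}

Besides It\^o's formula, Slutsky's theorem and L\'evy's continuity theorem, we used the following facts (see Ref.~\cite{RY}, Chapters II and IV).
\begin{enumerate}
\item If $X$ is a continuous local martingale with $X(0)=0$ and $\zeta\in\mathbb C$, then $\exp(\zeta X-\frac12\zeta^2\langle X\rangle)$ is a continuous local martingale.
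\item A nonnegative continuous local martingale $Z$ with $Z(0)=1$ is a supermartingale, and $\Pb(\sup_{t\ge0}Z(t)>a)\le1/a$ for every $a>0$.
\item A bounded local martingale is a martingale.
\end{enumerate}

\begin{thebibliography}{99}

\bibitem{BDP} Baltazar-Larios, F., Delgado-Vences, F. and Peralta, L. (2023). Statistical inference for a stochastic partial differential equation related to an ecological niche. arXiv:2301.08301.

\bibitem{Cia} Cialenco, I. (2018). Statistical inference for SPDEs: an overview. \emph{Stat. Inference Stoch. Process.} 21, 309--329. arXiv:1712.05445.

\bibitem{CDK} Cialenco, I., Delgado-Vences, F. and Kim, H.-J. (2020). Drift estimation for discretely sampled SPDEs. \emph{Stoch. Partial Differ. Equ. Anal. Comput.} 8, 895--920. arXiv:1904.10884.

\bibitem{DV} Dipierro, S. and Valdinoci, E. (2021). Description of an ecological niche for a mixed local/nonlocal dispersal: an evolution equation and a new Neumann condition arising from the superposition of Brownian and L\'evy processes. \emph{Physica A} 575, 126052.

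\bibitem{DA} Douissi, S. and Alshahrani, F. (2024). Parameter estimation for fractional stochastic heat equations: Berry--Ess\'een bounds in CLTs. arXiv:2409.05416.

\bibitem{HRMS} Howard, S. R., Ramdas, A., McAuliffe, J. and Sekhon, J. (2020). Time-uniform Chernoff bounds via nonnegative supermartingales. \emph{Probab. Surv.} 17, 257--317.

\bibitem{Hue} Huebner, M. (1997). A characterization of asymptotic behaviour of maximum likelihood estimators for stochastic PDE's. \emph{Math. Methods Statist.} 6, 395--415.

\bibitem{HR} Huebner, M. and Rozovskii, B. L. (1995). On asymptotic properties of maximum likelihood estimators for parabolic stochastic PDE's. \emph{Probab. Theory Related Fields} 103, 143--163.

\bibitem{Kut} Kutoyants, Yu. A. (2004). \emph{Statistical Inference for Ergodic Diffusion Processes}. Springer.

\bibitem{LW} Lai, T. L. and Wei, C. Z. (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. \emph{Ann. Statist.} 10, 154--166.

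\bibitem{Lot03} Lototsky, S. (2003). Parameter estimation for stochastic parabolic equations: asymptotic properties of a two-dimensional projection-based estimator. \emph{Stat. Inference Stoch. Process.} 6, 65--87.

\bibitem{Lot09} Lototsky, S. V. (2009). Statistical inference for stochastic parabolic equations: a spectral approach. \emph{Publ. Mat.} 53, 3--45.

\bibitem{McK} McKean, H. P. (1969). \emph{Stochastic Integrals}. Academic Press.

\bibitem{RY} Revuz, D. and Yor, M. (1999). \emph{Continuous Martingales and Brownian Motion}, 3rd edn. Springer.

\end{thebibliography}
\end{document}
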